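# A sharp threshold for model selection with elliptical predictors under randomly placed vertical outliers and leverage points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the relevant predictors of a linear regression can be found if a fraction $\eta_1>0$ of the cases have a false response and another fraction $\eta_2>0$ have false predictors. The affected cases occur at random, the false values are chosen by an adversary who sees everything, and the clean fraction $\eta_0$ exceeds $1/2$. Suppose that the errors are $N(0,\sigma^2)$ with $\sigma$ known, and that there are at least two predictors, with a known elliptical law whose marginal log-density has limiting slope $-\lambda$. We show that consistent selection is possible if
$$\frac{\lambda\sigma}{\|\beta\|}<\Phi^{-1}\Big(1-\frac{\eta_1}{\eta_0}\Big)+\Phi^{-1}\Big(1-\frac{\eta_2}{\eta_0}\Big),$$
and impossible under the opposite strict inequality. It is thus always possible for multivariate $t$ predictors and never for normal predictors. For normal predictors of fixed dimension, bounded signal and small contamination, we find the minimax estimation rate. It tends to zero when either type of outlier is absent. Finally, for elliptical predictors with bounded hazard rate and a sufficiently strong signal, a counting criterion is consistent without knowledge of the predictor law. It allows any error law with an exponential moment and needs only a bound on the error scale.

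**Mathematics Subject Classification (2020).** 62J05, 62F35, 62C20, 62G32

**Keywords.** robust model selection, vertical outliers, leverage points, consistency, identifiability, tail dependence

## 1. Introduction

A fitted regression equation is useful only if it contains the right predictors. Consider the linear model
$$y=\beta\cdot x+\varepsilon, \tag{1.1}$$
where $x$ is a random vector of $k\ge2$ predictors and the error $\varepsilon$ is independent of $x$. An intercept is added in Section 4.3. A submodel is a set $\alpha\subseteq\{1,\dots,k\}$ of size $p_\alpha$, and $\mathbb R^\alpha$ denotes the vectors that vanish outside $\alpha$. The optimal model is $\alpha^o=\{j:\beta_j\neq0\}$.

Mallows's $C_p$ [15] is the classical way of choosing $\alpha$, and it is sensitive to outliers. Ronchetti and Staudte [17] and Kashid and Kulkarni [14] gave versions based on M-estimators, and Sommer and Staudte [21] allowed for leverage points. Shende and Kashid [18] drew attention to the simultaneous occurrence of vertical outliers and leverage points, and proposed the adaptive $S_p$ criterion based on a GM-estimator. Their consistency theorem relies on the consistency of that estimator. Fixed fractions of outliers are examined in [18] by simulation only.

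What is possible with a fixed fraction $\eta$ of outliers depends on their nature. If whole cases are arbitrary, Gao [10] showed that an error of order $\eta$ is unavoidable. If the predictors are clean and the responses receive additive outliers unrelated to them, consistent estimation is possible [2, 8]. Neighbourhoods with clean predictors, in which a false response may depend on $x$, go back to Huber [12] and Rieder [16]. Diakonikolas, Gao, Kane, Pensia and Xie [6] recently proved that consistency is possible there too. For normal predictors they obtained the minimax rate
$$\sqrt{k/n}+\frac{\eta}{\sqrt{\log(e+n\eta^2/k)}}, \tag{1.2}$$
and they showed that heavier-tailed predictors give faster rates. Their estimator trusts the cases with extreme predictors, which is where bad leverage points lie.

In the classification used in [18], a vertical outlier is outlying only in the response, a bad leverage point only in the predictors, and a good leverage point in both. An adversary who alters only one side of each case has limited means of imitating the third type. We determine when this is enough for consistency, and obtain three results.

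1. For known elliptical predictor laws with a regular tail and known light-tailed symmetric error laws, we find the exact signal strength separating possibility from impossibility (Theorem 3.6).
2. For normal predictors and errors, fixed $k$, bounded signal and small contamination, we find the minimax rate in both fractions (Theorem 4.1). Any positive fraction of leverage points destroys the consistency in (1.2).
3. For unknown elliptical predictor laws with bounded hazard rate, errors with an exponential moment and a strong signal, we give a consistent counting criterion (Theorem 4.2). For multivariate $t$ predictors and normal errors, its rate is optimal up to a logarithmic factor.

To our knowledge, consistency has not been shown before when fixed fractions of the responses and of the predictor vectors both take adversarial values.

Several ideas are borrowed. Using extreme predictors against vertical outliers is the idea of [6], and it is related to identification at infinity [5]. Our first criterion is of minimum distance type [7], and the second uses consensus counts as in [9]. The tail calculation in Theorem 3.6 is of the type in Breiman [4]. For normal errors it produces the dependence function of Hüsler and Reiss [13]. The failure for normal predictors reflects the asymptotic independence of normal extremes [19].

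Section 2 describes the contamination and determines when two nearby laws can be confused. Section 3 introduces the envelope criterion and proves the threshold theorem. Section 4 treats particular designs, rates and unknown distributions. Section 5 is a discussion.

## 2. The problem

The clean cases $(x_i,y_i)$, $i=1,\dots,n$, are independent with law $P$. Independently of them, labels $J_i$ are drawn independently, with $\Pr(J_i=j)=\eta_j$ for $j=0,1,2$.

- If $J_i=0$, the case is recorded correctly.
- If $J_i=1$, the response may be replaced by any number (a vertical outlier).
- If $J_i=2$, the predictor vector may be replaced by any vector (a leverage point).

The replacements may depend on all the clean cases, all the labels and $P$. The labels are not observed. The adversary may leave a case unchanged, so $\eta_1$ and $\eta_2$ need only be upper bounds. We assume throughout that $\eta=\eta_1+\eta_2<1/2$. A selection rule $\hat\alpha$ is *consistent at* $\beta$ if $\Pr(\hat\alpha=\alpha^o)\to1$ uniformly over adversaries.

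For a measure on $\mathbb R^k\times\mathbb R$, subscripts $X$ and $Y$ denote its marginals, and $|\cdot|$ denotes total mass. By disintegration, the adversary can make the observed cases independent with any law in
$$\mathcal N(P)=\{\eta_0P+V+U:\ V,U\ge0,\ V_X=\eta_1P_X,\ U_Y=\eta_2P_Y\}. \tag{2.1}$$
We call $P$ and $\tilde P$ *confusable* if $\mathcal N(P)\cap\mathcal N(\tilde P)\neq\emptyset$. No amount of data distinguishes confusable laws.

A case near $(x,y)$ can be forged either as a vertical outlier or as a leverage point. The first supply is limited by $\eta_1P_X$ and the second by $\eta_2P_Y$. For nearby laws these are the only restrictions.

**Proposition 2.1.** *For arbitrary laws $P,\tilde P$ on $\mathbb R^k\times\mathbb R$, consider the following statements.*

*(a) $P$ and $\tilde P$ are confusable.*

*(b) For all Borel sets $A,B$ and $C\subseteq A\times B$,*
$$\eta_0(\tilde P-P)(C)\le\eta_1P_X(A)+\eta_2P_Y(B),$$
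*and the same holds with $P$ and $\tilde P$ exchanged.*

*(c) There are nonnegative measures such that $\eta_0(\tilde P-P)_+=V+U$, $\ \eta_0(P-\tilde P)_+=\tilde V+\tilde U$ and*
$$V_X\le\eta_1P_X,\quad U_Y\le\eta_2P_Y,\quad \tilde V_X\le\eta_1\tilde P_X,\quad \tilde U_Y\le\eta_2\tilde P_Y.$$

*Then (a) implies (b), and (b) implies (c). Conversely, (c) implies (a) in each of two situations:*

- *the total variation distance $\delta=|(P-\tilde P)_+|$ is at most $\min(\eta_1,\eta_2)/3$;*
- *$P$ and $\tilde P$ have the same marginals, $V_X=\tilde V_X$ and $U_Y=\tilde U_Y$.*

The step from (b) to (c) is a continuous form of Hakimi's orientation theorem [11].

**Proof.** A common element $W$ of the two neighbourhoods satisfies
$$\eta_0\tilde P(C)\le W(C)\le\eta_0P(C)+\eta_1P_X(A)+\eta_2P_Y(B).$$
Hence (a) implies (b).

Assume (b) and put $\Gamma=\eta_0(\tilde P-P)_+$. Taking for $C$ the part of $A\times B$ in a Hahn positive set gives $\Gamma(A\times B)\le\eta_1P_X(A)+\eta_2P_Y(B)$. For bounded Borel functions $\varphi(x),\psi(y)\ge0$ and $w\in L^\infty(\Gamma)$ with $0\le w\le1$, let
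$$\Lambda(w;\varphi,\psi)=\int\{w\varphi+(1-w)\psi\}\,d\Gamma-\eta_1\int\varphi\,dP_X-\eta_2\int\psi\,dP_Y.$$
Since
$$\int\min(\varphi,\psi)\,d\Gamma=\int_0^\infty\Gamma(\{\varphi>s\}\times\{\psi>s\})\,ds,$$
we have $\min_w\Lambda\le0$ for each $(\varphi,\psi)$. The set of $w$ is convex and weak* compact, and $\Lambda$ is continuous and affine in $w$ and in $(\varphi,\psi)$. The minimax theorem [20] gives one $w$ with $\Lambda\le0$ for all $(\varphi,\psi)$. Take $V=w\Gamma$ and $U=(1-w)\Gamma$. The other half of (c) is symmetric.

Assume (c). Then $\eta_0P+V+U=\eta_0\tilde P+\tilde V+\tilde U$. It remains to spend the unused supplies
$$\mu=\eta_1P_X-V_X,\qquad \nu=\eta_2P_Y-U_Y,$$
and their analogues $\tilde\mu,\tilde\nu$, so that both sides receive the same measure. In the second situation $\mu=\tilde\mu$ and $\nu=\tilde\nu$, and we spend them identically.

In the first situation we may assume $\delta>0$. Write $\min(\mu,\tilde\mu)=m\bar\mu$ and $\min(\nu,\tilde\nu)=l\bar\nu$, where $\bar\mu,\bar\nu$ are probability measures. Put $\mu_1=\mu-m\bar\mu$, and define $\tilde\mu_1,\nu_1,\tilde\nu_1$ likewise. Since $\mu_1\le\eta_1(P_X-\tilde P_X)_++\tilde V_X$, we have $|\mu_1|\le\delta$, and the same bound holds for the other three. Also $m\ge\eta_1-2\delta\ge\delta$, and similarly $l\ge\delta$. Add to $V$ and $U$, respectively, the nonnegative measures
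$$\mu_1\otimes\bar\nu+\bar\mu\otimes\tilde\nu_1+(m-|\tilde\nu_1|)\,\bar\mu\otimes\bar\nu,$$
$$\bar\mu\otimes\nu_1+\tilde\mu_1\otimes\bar\nu+(l-|\tilde\mu_1|)\,\bar\mu\otimes\bar\nu.$$
The first has $X$-marginal $\mu$ and the second has $Y$-marginal $\nu$. Both $|\mu|+|\nu|$ and $|\tilde\mu|+|\tilde\nu|$ equal $\eta-\eta_0\delta$, so $|\mu_1|+|\nu_1|=|\tilde\mu_1|+|\tilde\nu_1|$. The sum of the two added measures is therefore unchanged when $P$ and $\tilde P$ are exchanged. This proves (a). □

## 3. The envelope criterion ($E_p$)

In this section $k$ is fixed and the laws of $x$ and $\varepsilon$ are known. Let $P_b$ be the law of $(x,b\cdot x+\varepsilon)$, and let $P_n$ be the empirical law of the observed cases.

A *region* is a triple $T=(A,B,C)$ with $A\subseteq\mathbb R^k$, $B\subseteq\mathbb R$ and $C\subseteq A\times B$, each set being an intersection of at most four half-spaces. The lower and upper envelopes of $b$ are
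$$\underline P_b(T)=\eta_0P_b(C),\qquad \overline P_b(T)=\eta_0P_b(C)+\eta_1\Pr(x\in A)+\eta_2P_b(y\in B).$$
We measure the lack of fit of $b$ by
$$D_n(b)=\sup_T\max\{\underline P_b(T)-P_n(C),\ P_n(C)-\overline P_b(T)\}\ge0.$$
With a complexity measure $C(n,p)$, we select the submodel that minimizes
$$E_p(\alpha)=n\inf_{b\in\mathbb R^\alpha}D_n(b)^2+C(n,p_\alpha). \tag{3.1}$$
Its behaviour is governed by the gap between two envelopes,
$$\Delta(\beta,b)=\sup_T\max\{\underline P_b(T)-\overline P_\beta(T),\ \underline P_\beta(T)-\overline P_b(T)\}.$$
For either ordering $(\gamma,\tilde\gamma)$ of the pair $\beta,b$ and every region,
$$\Delta(\beta,b)\ge\eta_0(P_\gamma-P_{\tilde\gamma})(C)-\eta_1\Pr(x\in A)-\eta_2P_{\tilde\gamma}(y\in B). \tag{3.2}$$

**Proposition 3.1.** *There is a random variable $Z_n\ge0$, depending only on the clean cases and the labels, with $EZ_n\le c_kn^{-1/2}$, such that for every adversary*
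$$D_n(\beta)\le Z_n,\qquad D_n(b)\ge\Delta(\beta,b)-Z_n\quad\text{for all }b.$$
*The constant $c_k$ depends only on $k$.*

**Proof.** Every case with $J_i=0$ and $(x_i,y_i)\in C$ is observed in $C$. Any other case observed in $C$ has either $J_i=1$ and $x_i\in A$, or $J_i=2$ and $y_i\in B$. These three kinds of events form a class whose VC dimension is bounded in terms of $k$. For a class of VC dimension $v$, the expected largest difference between frequency and probability is at most an absolute constant times $\sqrt{v/n}$ [3, Section 3]. Let $Z_n$ be three times this largest difference. Then
$$\underline P_\beta(T)-Z_n\le P_n(C)\le\overline P_\beta(T)+Z_n$$
for all $T$, and both assertions follow. □

We use the following conditions.

**Condition 3.2.** $x=\Sigma^{1/2}x^\circ$, where $\Sigma$ is positive definite and $x^\circ$ is spherically symmetric. A coordinate of $x^\circ$ has a positive continuous density $g$, continuously differentiable for large arguments, and
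$$-g'(u)/g(u)\to\lambda\in[0,\infty]\qquad(u\to\infty).$$

We write $\bar G(t)=\int_t^\infty g$ and $\|b\|=(b^\top\Sigma b)^{1/2}$. Invertible linear maps of $x$ preserve regions and confusability, so we take $\Sigma=I$ in calculations.

**Condition 3.3.** The error density $f$ is positive, continuous, symmetric and nonincreasing on $[0,\infty)$, and $f(s+1)/f(s)\to0$ as $s\to\infty$.

**Condition 3.4.** $C(n,p)=a_np$, where $a_n\to\infty$ and $a_n/n\to0$.

Condition 3.4 covers the penalties P3–P6 of [18]. Under Condition 3.3 all exponential moments of $\varepsilon$ are finite. Define the tilted distribution function
$$F_\theta(s)=\frac{E[e^{\theta\varepsilon};\varepsilon\le s]}{Ee^{\theta\varepsilon}}.$$
For $\eta_1,\eta_2>0$, define $z$ and $\kappa$ by
$$\Pr(\varepsilon>z)=\eta_1/\eta_0,\qquad F_\kappa(z)=\eta_2/\eta_0. \tag{3.3}$$
As $\theta$ runs from $0$ to $\infty$, $F_\theta(z)$ decreases continuously and strictly from $1-\eta_1/\eta_0>\eta_2/\eta_0$ to $0$. Hence $\kappa\in(0,\infty)$ is well defined. For $N(0,\sigma^2)$ errors, $F_\theta(z)=\Phi(z/\sigma-\theta\sigma)$, so
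$$\sigma\kappa=\Phi^{-1}(1-\eta_1/\eta_0)+\Phi^{-1}(1-\eta_2/\eta_0). \tag{3.4}$$

If $\lambda<\infty$, l'Hôpital's rule shows that the hazard rate $g/\bar G$ tends to $\lambda$, so it is bounded. The next lemma uses only this boundedness.

**Lemma 3.5.** *Let $x$ be spherically symmetric, with coordinate density $g\le H\bar G$. Let $R$ be the length of the projection of $x$ on a fixed two-dimensional subspace. Then*

*(i) $e^{-H|s|}\le\bar G(t+s)/\bar G(t)\le e^{H|s|}$ for all $s,t$;*

*(ii) $\Pr(R>t)\le3e^H\sqrt t\,\bar G(t)$ for $t\ge1$;*

*(iii) $\Pr(|d\cdot x|\le m\mid R)\le m/(\|d\|R)$ for $m>0$ and nonzero $d$ in that subspace.*

**Proof.** Part (i) holds because $\log\bar G$ is $H$-Lipschitz. Given $R$, the projection is uniform on a circle. Hence
$$\bar G(t-1)\ge\Pr(R>t)\,\frac{\arccos(1-1/t)}{\pi}\ge\Pr(R>t)\,\frac{\sqrt{2/t}}{\pi},$$
which with (i) gives (ii). Part (iii) follows from $(2/\pi)\arcsin s\le s$ on $[0,1]$. □

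**Theorem 3.6 (Consistency property and its converse).** *Let $\eta_1,\eta_2>0$ and $\eta_1+\eta_2<1/2$, and assume Conditions 3.2–3.4.*

*(i) If $\|\beta\|>\lambda/\kappa$, or if $\lambda=0$, then the $E_p$ criterion is consistent at $\beta$.*

*(ii) If $0<\|\beta\|<\lambda/\kappa$, then $P_\beta$ and $P_{\tilde\beta}$ are confusable for every $\tilde\beta$ of the same length that is sufficiently close to $\beta$. Consequently, for each $r\in(0,\lambda/\kappa)$ there are two vectors of length $r$ such that, for every $n$, every selection rule errs with probability at least $1/2$ at one of them, against a suitable adversary.*

**Proof.** We prove (i) in two steps and then prove (ii).

*Step 1: under the assumptions of (i), $\Delta(\beta,b)>0$ for every $b\ne\beta$.* Order the pair $\beta,b$ as $\gamma,\tilde\gamma$ with $\|\gamma\|\ge\|\tilde\gamma\|$. Then $\gamma\neq0$ and $\theta=\lambda/\|\gamma\|<\kappa$. Put $S(t)=\Pr(\gamma\cdot x>t)$. As $t\to\infty$, $S(t+s)/S(t)\to e^{-\theta s}$, and this ratio is at most $e^{H|s|/\|\gamma\|}$. Use the region
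$$A=\{\gamma\cdot x>t\},\qquad B=(t+z,\infty),\qquad C=(A\times B)\cap\{|y-\gamma\cdot x|<M\}.$$
By dominated convergence,
$$\frac{P_\gamma(C)}{S(t)}\to E\big[\min(1,e^{\theta(\varepsilon-z)});|\varepsilon|<M\big],\qquad \frac{P_\gamma(y\in B)}{S(t)}\to Ee^{\theta(\varepsilon-z)}.$$

By Condition 3.3, $\Pr(|a+\varepsilon|>s)$ is nondecreasing in $|a|$. Since $y$ is symmetric, $P_{\tilde\gamma}(y\in B)\le P_\gamma(y\in B)$ once $t+z>0$.

Under $P_{\tilde\gamma}$, the event $C$ requires $\gamma\cdot x>t$ and $|(\gamma-\tilde\gamma)\cdot x|\le M+|\varepsilon|$. Apply Lemma 3.5(iii) and (ii) in a plane containing $\gamma$ and $\tilde\gamma$, and average over $\varepsilon$. This gives $P_{\tilde\gamma}(C)=O(t^{-1/2})S(t)$.

Divide the right side of (3.2) by $S(t)$, let $t\to\infty$, and then let $M\to\infty$. By (3.3), the lower limit is at least
$$\eta_0E\min(1,e^{\theta(\varepsilon-z)})-\eta_1-\eta_2Ee^{\theta(\varepsilon-z)}=\{\eta_0F_\theta(z)-\eta_2\}\,Ee^{\theta(\varepsilon-z)}.$$
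This is positive because $\theta<\kappa$. Some finite $M$ and $t$ therefore give $\Delta(\beta,b)>0$.

*Step 2: consistency.* The map $b\mapsto P_b$ is continuous in total variation, so $\Delta(\beta,\cdot)$ is continuous. For the band $C=\{|y-\beta\cdot x|<M\}$ we have $P_b(C)\to0$ as $\|b\|\to\infty$. Thus (3.2), with $A=\mathbb R^k$, $B=\mathbb R$ and $M$ large, gives
$$\liminf_{\|b\|\to\infty}\Delta(\beta,b)\ge\eta_0\Pr(|\varepsilon|<M)-\eta>0.$$
By Step 1 and compactness, $\Delta(\beta,\cdot)\ge\Delta_0>0$ on the union of the finitely many spaces $\mathbb R^\alpha$ with $\alpha\not\supseteq\alpha^o$.

By Proposition 3.1, each of these wrong models has $E_p(\alpha)\ge n(\Delta_0-Z_n)_+^2$, whereas
$$E_p(\alpha^o)\le nZ_n^2+a_np_{\alpha^o}=o_p(n).$$
A model strictly containing $\alpha^o$ has $E_p(\alpha)-E_p(\alpha^o)\ge a_n-nZ_n^2$, which tends to infinity in probability. As $Z_n$ does not depend on the adversary, (i) follows.

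*Step 3: proof of (ii).* Write $P=P_\beta$ and $u=\beta\cdot x$, and let $g_\beta$ be the density of $u$. Consider the set
$$\mathcal V=\{\operatorname{sign}(u)(y-u)>z\}.$$
By (3.3), $P(\mathcal V\mid x)=\eta_1/\eta_0$ almost surely. We claim that there is a $t$, depending on $\beta$ only through $\|\beta\|$, such that
$$P(\mathcal V^c\mid y)\le\eta_2/\eta_0\qquad(|y|>t). \tag{3.5}$$
By symmetry it suffices to consider $y\to\infty$. Apart from a null set, $\mathcal V^c\subseteq\{u<0\}\cup\{\varepsilon\le z\}$. For $y\ge2$,
$$P(u<0\mid y)\le\frac{f(y)}{f(y-1)\Pr(1<u<2)}\to0.$$

Next choose $\theta$ with $\kappa<\theta<\lambda/\|\beta\|$. The function $e^{\theta u}g_\beta(u)$ is nonincreasing on some half-line $[u_0,\infty)$. The conditional density of $\varepsilon$ given $y$ is proportional to
$$f(s)g_\beta(y-s)=\{e^{\theta s}f(s)\}\{e^{-\theta s}g_\beta(y-s)\},$$
and the second factor is nondecreasing for $s\le y-u_0$. Hence, for large $y$,
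$$P(\varepsilon\le z\mid y)\le P(\varepsilon\le z\mid y,\ \varepsilon\le y-u_0)\le\frac{F_\theta(z)}{F_\theta(y-u_0)}.$$
The right side tends to $F_\theta(z)<\eta_2/\eta_0$. This proves (3.5).

Now let $\|\tilde\beta\|=\|\beta\|$ and $\tilde P=P_{\tilde\beta}$. The two laws have the same marginals. Let $\tilde V$ be the restriction of $\eta_0(P-\tilde P)_+$ to $\mathcal V\cap\{|y|>t\}$, and let $\tilde U$ be the remainder. Then $\tilde V_X\le\eta_1P_X$, and (3.5) gives $\tilde U_Y\le\eta_2P_Y$ on $\{|y|>t\}$.

On $[-t,t]$, the density of $\tilde U_Y$ is at most
$$E|f(y-\beta\cdot x)-f(y-\tilde\beta\cdot x)|.$$
This tends to zero uniformly in $y$ as $\tilde\beta\to\beta$, because $f$ is bounded and uniformly continuous. The density of $P_Y$ is bounded away from zero on $[-t,t]$. Hence $\tilde U_Y\le\eta_2P_Y$ everywhere when $\tilde\beta$ is close to $\beta$.

Exchanging the two vectors gives $V$ and $U$. The total variation distance also tends to zero, so Proposition 2.1 shows that $P$ and $\tilde P$ are confusable.

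Finally, take $\beta$ of length $r$ with one nonzero coordinate, and a nearby $\tilde\beta$ of length $r$ with two. The optimal models differ, but the observed samples can have the same law. □

## 4. Performance of the criteria

### 4.1. The $E_p$ criterion with different designs

Table 1 evaluates Theorem 3.6 for normal errors at the three contamination levels used in Section 4.5 of [18]. The multivariate Laplace design has $g(u)=e^{-|u|}/2$, so $\lambda=1$ and $\operatorname{Var}(\beta\cdot x)=2\|\beta\|^2$. Its threshold, expressed through the population coefficient of determination, is $2/(2+\sigma^2\kappa^2)$.

**Table 1.** When consistent selection is possible.

| $\eta_1=\eta_2$ | $\sigma\kappa$ | Multivariate $t$ | Multivariate Laplace: coefficient of determination above | Normal |
|---|---|---|---|---|
| 5% | 3.19 | always | 0.165 | never |
| 10% | 2.30 | always | 0.274 | never |
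| 15% | 1.58 | always | 0.444 | never |

The restriction $\eta<1/2$ cannot be relaxed, even when $\lambda=0$. If $\eta\ge1/2$ and $\|\beta\|=\|\tilde\beta\|$, the law $(P_\beta+P_{\tilde\beta})/2$ lies in both neighbourhoods (2.1).

### 4.2. Normal predictors

For normal predictors we can say how large the unavoidable error is. Here either fraction may be zero. Put $\eta_*=\min(\eta_1,\eta_2)$ and
$$\delta_n=\eta_*+n^{-1/2},\qquad L=\log(e+\eta/\delta_n),\qquad \rho_n=\frac1{\sqrt n}+\frac{\eta}{\sqrt L}. \tag{4.1}$$

**Theorem 4.1.** *Let $x\sim N(0,I_k)$ and $\varepsilon\sim N(0,1)$, with $k$ fixed.*

*(i) For each $K>0$ there is $\bar\eta>0$ with the following property. Any $\hat\beta$ that minimizes $D_n$ to within $n^{-1/2}$ satisfies $\|\hat\beta-\beta\|=O_p(\rho_n)$ as $n\to\infty$, uniformly over $\|\beta\|\le K$, $\eta\le\bar\eta$ and all adversaries.*

*(ii) There is an absolute constant $c>0$ with the following property. If $\|\beta\|=\|\tilde\beta\|$ and $\|\beta-\tilde\beta\|\le c\rho_n$, then for suitable adversaries the two observed samples have total variation distance at most $1/2$.*

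For $\eta_2=0$ this is the rate (1.2) of [6] at fixed $k$. When both fractions are fixed and positive, $\rho_n$ tends to $\eta/\sqrt{\log(e+\eta/\eta_*)}$. Thus a very small amount of one type of outlier restores nearly the whole bias of the other.

**Proof.** For distinct vectors $\gamma,\tilde\gamma$, put
$$d=\|\gamma-\tilde\gamma\|,\quad v=(\gamma-\tilde\gamma)/d,\quad w=v\cdot x,\quad q=y-\tfrac12(\gamma+\tilde\gamma)\cdot x.$$
The densities of $P_\gamma$ and $P_{\tilde\gamma}$ satisfy
$$\log(p_\gamma/p_{\tilde\gamma})=d\,wq. \tag{4.2}$$

*Part (i).* Order the pair $\beta,b$ as $\gamma,\tilde\gamma$ with $\|\gamma\|\ge\|\tilde\gamma\|$. Then $\|\tilde\gamma\|\le K$ and $v\cdot\tilde\gamma\ge-d/2$. By (4.2),
$$(P_\gamma-P_{\tilde\gamma})(C)\ge d\,E_{\tilde\gamma}[wq;C].$$
Under $P_{\tilde\gamma}$ we have $q=\varepsilon-dw/2$. Let $t_0\le t\le1/d$, where $t_0\ge\max(1,K)$ is a large constant depending only on $K$.

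If $\eta_1\ge\eta_2$, take $A=\{t<w<2t\}$, $B=\mathbb R$ and $C=\{t<w<2t,\ q>1\}$. On $C$ we have $wq\ge t$, and $P_{\tilde\gamma}(C\mid x)\ge\Phi(-2)$ for $x\in A$.

If $\eta_2>\eta_1$, put $s^2=1+\|\tilde\gamma\|^2$, and take $A=\mathbb R^k$, $B=(t,2t)$ and
$$C=\{t<y<2t,\ w>1,\ q>t/(4s^2)\}.$$
Under $P_{\tilde\gamma}$, given $y\in B$, the variable $w$ is normal with mean $y\,v\cdot\tilde\gamma/s^2\ge-1$ and variance at least $s^{-2}$. It therefore exceeds $1$ with probability at least $\Phi(-2s)$. The variable $q$ is conditionally normal with mean $y(1-d\,v\cdot\tilde\gamma/2)/s^2\ge t/(2s^2)$ and variance at most $2$. For large $t_0$ it follows that $P_{\tilde\gamma}(C\mid y)\ge\Phi(-2s)/2$.

In both cases (3.2) gives
$$\Delta(\beta,b)\ge(c_0td-\eta)\Pi-\eta_*,\qquad \Pi\ge c_0e^{-2t^2}.$$
Here $\Pi$ is $\Pr(x\in A)$ in the first case and $P_{\tilde\gamma}(y\in B)$ in the second, and $c_0>0$ depends only on $K$. If $d\le1/t_0$ and $\eta\le c_0/2$, the choice $t=\max\{t_0,2\eta/(c_0d)\}$ is allowed. It yields
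$$\Delta(\beta,b)\ge\tfrac12c_0^2\,d\,e^{-2t^2}-\eta_*. \tag{4.3}$$
If $d>1/t_0$, use $C=\{w>0,q>0\}$, for which $(P_\gamma-P_{\tilde\gamma})(C)=E[2\Phi(dw/2)-1;w>0]$. Then $\Delta(\beta,b)$ exceeds a positive constant when $\bar\eta$ is small.

Proposition 3.1 gives $\Delta(\beta,\hat\beta)\le2Z_n+n^{-1/2}$. This is at most $Mn^{-1/2}$ with probability as close to one as desired, for $M$ large. On that event and for large $n$, (4.3) applies to $b=\hat\beta$ and gives $de^{-2t^2}\lesssim\delta_n$, with constants depending on $K$ and $M$.

If $t=t_0$, then $d\lesssim\delta_n\lesssim\rho_n$, since $\eta_*\sqrt L\lesssim\eta$. Otherwise $d=2\eta/(c_0t)$, so $\eta/\delta_n\lesssim te^{2t^2}$. Hence $L\lesssim t^2$ and $d\lesssim\eta/\sqrt L$.

*Part (ii).* Take $(\gamma,\tilde\gamma)=(\beta,\tilde\beta)$, write $P,\tilde P$ for the two laws, and put $h=d/2$. If $h\le cn^{-1/2}$, the clean samples have Kullback–Leibler divergence at most $2c^2$, and Pinsker's inequality applies. Otherwise $h\le c\eta/\sqrt L$. Put $t=\sqrt{8L}$. For small $c$ we have $h\le1/4$ and $ht\le3c\eta\le1$.

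Because the lengths are equal, $v$ is orthogonal to $\beta+\tilde\beta$. Hence, under $P$,
$$q=hw+\varepsilon,\qquad w=\frac h{1+h^2}\,q+\zeta, \tag{4.4}$$
where $\varepsilon$ is independent of $x$ and $\zeta$ is independent of $(q,y)$. Both are centred normal with variance at most $1$.

Let $a$ be a fixed number and $W=h_1a+Z$, where $0\le h_1\le h$ and $Z$ is centred normal with variance at most $1$. Then, with absolute constants,
$$E\big[|aW|;\,|a|\le t+|W|\big]\lesssim t,\qquad E\big[|aW|^j;\,|W|>t+|a|\big]\lesssim e^{-t^2/4}\quad(j=1,2). \tag{4.5}$$
Indeed, on the first event $|a|\le\frac43(t+|Z|)$ and $|W|\le2(1+|Z|)$. On the second, $|Z|>t$ and $\max(|a|,|W|)\le\frac43|Z|$.

Suppose $\eta_1\ge\eta_2$, and let $\mathcal S=\{|w|\le t+|q|\}$. Let $V$ and $U$ be the restrictions of $\eta_0(\tilde P-P)_+$ to $\mathcal S$ and $\mathcal S^c$. Define $\tilde V$ and $\tilde U$ likewise from $\eta_0(P-\tilde P)_+$. By (4.2), $(p_\beta-p_{\tilde\beta})_+\le2h|wq|p_\beta$. Conditioning first on $x$ and then on $(q,y)$, we obtain from (4.4) and (4.5)
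$$\tilde V_X\lesssim ht\,P_X\lesssim c\eta_1P_X,\qquad \tilde U_Y\lesssim he^{-2L}P_Y\lesssim c\delta_nP_Y.$$
The reflection $q\mapsto-q$ fixes $x$, and the reflection $w\mapsto-w$ fixes $y$. Each preserves $\mathcal S$ and exchanges $P$ and $\tilde P$. Thus $V_X=\tilde V_X$ and $U_Y=\tilde U_Y$.

If $\eta_2\ge n^{-1/2}$, then $\delta_n\le2\eta_2$. For small $c$, the second situation of Proposition 2.1 shows that the laws are confusable.

If $\eta_2<n^{-1/2}$, omit $U$ and $\tilde U$ and spend the unused supplies identically. The resulting laws consist of a common measure plus the restrictions of $\eta_0P$ and $\eta_0\tilde P$ to $\mathcal S^c$. By (4.2), (4.5) and symmetry, their squared Hellinger distance is at most
$$\int_{\mathcal S^c}\big(\sqrt{p_\beta}-\sqrt{p_{\tilde\beta}}\big)^2\le2h^2E[(wq)^2;\mathcal S^c]\lesssim h^2e^{-2L}\le c^2\delta_n^2\le4c^2/n.$$
For small $c$, the two samples are within total variation distance $1/2$.

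If $\eta_2>\eta_1$, use $\mathcal S=\{|q|\le t+|w|\}$, and assign $\mathcal S$ to leverage points and $\mathcal S^c$ to vertical outliers. The symmetry of (4.4) gives the same estimates with the two roles exchanged. □

### 4.3. Unknown predictor and error distributions

The $E_p$ criterion needs the laws of $x$ and $\varepsilon$. With a strong signal, a plot of response against fitted value is enough. Consider now
$$y=\beta_0+\beta\cdot x+\varepsilon,\qquad x=\mu+\Sigma^{1/2}x^\circ,$$
where $x^\circ$ is spherically symmetric with coordinate density $g$. The quantities $\beta_0,\mu,\Sigma,g$ and the error law are unknown.

Fix a band half-width $c>0$. For a candidate $(b_0,b)$ and $t\in[-\infty,\infty)$, take the observed cases whose response and fitted value both exceed $t$. Let $N_t$ be the number of them with absolute residual at most $c$, and let $M_t$ be the number of the others. Define the quadrant criterion
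$$Q_p(\alpha)=\min_{b_0\in\mathbb R,\ b\in\mathbb R^\alpha}T_n(b_0,b)^2+a_np_\alpha,\qquad T_n(b_0,b)=\max_t\big(\sqrt{M_t}-\sqrt{N_t}\big)_+. \tag{4.6}$$
It asks that the fit should command a majority in every such quadrant.

Suppose $g\le H\bar G$, and let $R$ be as in Lemma 3.5, applied to $x^\circ$. Choose $\xi\in[1/2,1]$ and $H_1$ such that
$$\Pr(R>t)\le H_1t^{1-\xi}\bar G(t)\qquad(t\ge1). \tag{4.7}$$
The value $\xi=1/2$ is always allowed, by Lemma 3.5(ii). For multivariate $t$ designs $\xi=1$ is allowed, because $\Pr(R>t)\le3\bar G(t/2)$.

**Theorem 4.2.** *Assume that $g\le H\bar G$, that $Ee^{s|\varepsilon|}<\infty$ for some $s>0$, and that $\eta_0\Pr(|\varepsilon|\le c)>1/2$. There are an absolute constant $C_0$ and a number $r_0$, depending only on $g,\xi,H_1,c,\eta_1,\eta_2$ and the error law, with the following property. If $\|\beta\|\ge r_0$ and $n\ge2$, then with probability at least $1-1/n$, for every adversary,*
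$$T_n(\beta_0,\beta)\le C_0\sqrt{k\log n}, \tag{4.8}$$
*and, for all $b_0$ and all $b\neq\beta$,*
$$T_n(b_0,b)\ge\frac{\sqrt{\eta_0}-\sqrt\eta}{2}\left\{n\,\bar G\bigg(\Big(\frac{\|\beta\|}{\|b-\beta\|}\Big)^{1/\xi}\bigg)\right\}^{1/2}-C_0\sqrt{k\log n}. \tag{4.9}$$
*Consequently, for fixed $k$, the $Q_p$ criterion is consistent at such $\beta$ whenever $a_n/\log n\to\infty$ and $a_n/n\to0$. For a multivariate $t$ design with $\ell$ degrees of freedom, the slopes of the selected fit have error $O_p\{(\log n/n)^{1/\ell}\}$.*

**Proof.** The statistic $T_n$ is equivariant under affine maps of $x$ and shifts of $y$. We may therefore take $\mu=0$, $\Sigma=I$, $\beta_0=0$ and $\beta$ along the first axis. Divide the response by $r=\|\beta\|$. Then $y=u+\varepsilon/r$, where $u$ is the first coordinate of $x$, and the band has half-width $c/r$.

A candidate has fitted value $\hat u=u+D$, where $D=d_0+d\cdot x$ and $\|d\|=\|b-\beta\|/r$. When computing probabilities we rotate so that $d\cdot x=d_1u+d_2w$, with $w$ the second coordinate, and put $R=(u^2+w^2)^{1/2}$. Below, $o(1)$ refers to $r\to\infty$ and is uniform in the candidate and in the level $t$ being used. We put $\bar G(-\infty)=1$.

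*Step 1: reduction to probabilities.* Let $n_t$ and $m_t$ be the probabilities that a clean case is counted in $N_t$ and in $M_t$. Put
$$e_t=\eta_1\Pr(\hat u>t)+\eta_2\Pr(y>t).$$
As in Proposition 3.1, $N_t$ lies between the counts of two events of the clean labelled sample, with probabilities $\eta_0n_t$ and $\eta_0n_t+e_t$. The same holds for $M_t$, with $m_t$ in place of $n_t$.

We use the relative VC inequality [3, Theorem 5.1]. For a class with shatter coefficient $\mathbb S$, with probability at least $1-2\delta$, the frequency $\hat p$ and probability $p$ of every event in the class satisfy
$$|\hat p-p|\le2\sqrt{\max(\hat p,p)\{\log\mathbb S(2n)+\log(4/\delta)\}/n}.$$
Our events are fixed Boolean combinations of the label and four half-spaces, so $\log\mathbb S(2n)\lesssim k\log n$. Hence, with probability at least $1-1/n$, for all candidates and all $t$,
$$\begin{aligned}\sqrt{M_t}-\sqrt{N_t}&\le\sqrt n\big(\sqrt{\eta_0m_t+e_t}-\sqrt{\eta_0n_t}\big)+C_0\sqrt{k\log n},\\ \sqrt{M_t}-\sqrt{N_t}&\ge\sqrt n\big(\sqrt{\eta_0m_t}-\sqrt{\eta_0n_t+e_t}\big)-C_0\sqrt{k\log n}.\end{aligned} \tag{4.10}$$
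Also, by Lemma 3.5(i),
$$\Pr(\{y>t\}\,\triangle\,\{u>t\})\le E(e^{H|\varepsilon|/r}-1)\,\bar G(t)=o(1)\bar G(t). \tag{4.11}$$

*Step 2: the true fit.* Put $a=\eta_0\Pr(|\varepsilon|\le c)>1/2$. When $D=0$, (4.11) gives
$$\eta_0n_t=(a+o(1))\bar G(t),\qquad \eta_0m_t+e_t=(1-a+o(1))\bar G(t).$$
For large $r$, the first line of (4.10) proves (4.8).

*Step 3: a level at which a false fit fails.* Let $d\ne0$ and $\tau=r^{-1/6}$. We show that there is a level $t\le\|d\|^{-1/\xi}$ such that
$$\Pr(u>t,\ |D|\le\tau^3)=o(1)\bar G(t),\qquad \Pr(\{\hat u>t\}\,\triangle\,\{u>t\})=o(1)\bar G(t). \tag{4.12}$$

If $\|d\|>\tau^2$, then $\Pr(|D|\le\tau^3)\le2H\tau$, because $g\le H$. If $\|d\|\le\tau^2$ and $|d_0|>\tau^{3/2}$, then $\Pr(|D|\le\tau^3)\le2\bar G(\tau^{-1/2}/2)$ for small $\tau$. In these two cases take $t=-\infty$.

In the remaining case, $\|d\|\le\tau^2$ and $|d_0|\le\tau^{3/2}$. Define $t$ by
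$$\max\{|d_1|t,\ \|d\|t^\xi\}=\tau.$$
Then $1\le t\le\|d\|^{-1/\xi}$. The event $|D|\le\tau^3$ implies $|d\cdot x|\le2\tau^{3/2}$. We bound the first probability in (4.12) according to which term attains the maximum.

If $\|d\|t^\xi=\tau$, Lemma 3.5(iii) and (4.7) bound it by
$$\frac{2\tau^{3/2}}{\|d\|t}\Pr(R>t)\le2H_1\sqrt\tau\,\bar G(t).$$

If $|d_1|t=\tau$, put $s=|d_1|/(2\|d\|)\le1/2$. For small $\tau$, the conditions $u>t$ and $|d\cdot x|\le2\tau^{3/2}$ force $|d_2w|\ge|d_1|t/2$. Hence $|w|\ge st$ and $R>t_1=t\sqrt{1+s^2}$. Moreover,
$$\bar G(t)\ge\Pr(R>t_1)\,\frac{\arctan s}{\pi}\ge\frac s4\Pr(R>t_1).$$
By Lemma 3.5(iii), the probability is at most
$$\frac{2\tau^{3/2}}{\|d\|t}\cdot\frac4s\,\bar G(t)=16\sqrt\tau\,\bar G(t).$$

For the second part of (4.12), write $\{\hat u>t\}=\{v\cdot x>t'\}$ with $v$ a unit vector. The slope vector of $\hat u$ has squared length $1+2d_1+\|d\|^2$. Since $\xi\ge1/2$,
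$$|t'-t|\lesssim|d_0|+|d_1|t+\|d\|^2t\lesssim\tau.$$
By Lemma 3.5(i), replacing $t'$ by $t$ changes the half-space by a set of probability $o(1)\bar G(t)$. The angle between $v$ and the first axis is at most $2\|d\|$. Comparing arcs on each circle gives
$$\Pr(\{v\cdot x>t\}\,\triangle\,\{u>t\})\le\|d\|\Pr(R>t)\le H_1\|d\|t^{1-\xi}\bar G(t)\le H_1\tau\bar G(t).$$
This proves (4.12).

*Step 4: conclusion.* A clean case inside the band has $|D|\le\tau^3$, unless $|\varepsilon|>\sqrt r-c$. The latter event is independent of $x$ and has probability $o(1)$. At the level chosen in Step 3, (4.11) and (4.12) therefore give
$$n_t=o(1)\bar G(t),\qquad m_t=(1+o(1))\bar G(t),\qquad e_t=(\eta+o(1))\bar G(t).$$
For large $r$, the second line of (4.10) and the monotonicity of $\bar G$ prove (4.9).

In a wrong model, $\|b-\beta\|$ is bounded away from zero. By (4.9), its $Q_p$ value is at least a constant multiple of $n$ for large $n$. By (4.8),
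$$Q_p(\alpha^o)\le C_0^2k\log n+a_np_{\alpha^o}.$$
This is $o(n)$, and it is eventually smaller than the penalty of any larger model. Consistency follows.

When $\alpha^o$ is selected, the fitted coefficients also satisfy the bound (4.8). Combining it with (4.9), $\xi=1$ and $\bar G(t)\asymp t^{-\ell}$ gives the stated rate. □

For standard normal errors and $\eta_1>0$, the exponent $1/\ell$ cannot be improved. The argument uses vertical outliers only, as in [6]. Take two vectors of equal length at distance $d$. On $\{|(\beta-\tilde\beta)\cdot x|\le\eta_1\}$, the conditional laws of $y$ are within total variation distance $\eta_1$, so vertical outliers can make them agree. The complement has probability $O\{(d/\eta_1)^\ell\}$. This is below $1/(2n)$ when $d$ is a small multiple of $\eta_1n^{-1/\ell}$, and the two samples are then within total variation distance $1/2$. For these designs and a strong signal, leverage points thus cost at most a logarithmic factor in the rate.

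### 4.4. Example: independent heavy-tailed predictors

Heavy marginal tails alone do not give consistency. Let the two coordinates $u,w$ of $x$ be independent Student variables with $\ell$ degrees of freedom, and let $\varepsilon\sim N(0,1)$ and $\eta_1,\eta_2>0$. Fix $r>0$ and compare $\beta=(r,0)$ with $\tilde\beta=(r,h)$, where $0<h\le1$.

In Proposition 2.1(c), assign the set $\{|hw|\le\eta_1\}$ to vertical outliers, as above, and its complement to leverage points. Put $\omega(s)=(1+|s|)^{-\ell-1}$. Both response densities are at least a constant multiple of $\omega$, uniformly in $h$. On $\{|s|>\eta_1\}$, the density of $hw$ is $O(h^\ell)\omega(s)$. Since $\omega*\omega\lesssim\omega$, the restriction of either law to $\{|hw|>\eta_1\}$ has $Y$-density $O(h^\ell)\omega$.

For small $h$, statement (c) therefore holds and the two laws are confusable, however large $r$ is. The positive results depend on the predictors becoming extreme together.

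## 5. Discussion

With fixed fractions of vertical outliers and leverage points, consistent selection depends on whether the good leverage points can be forged. Under Conditions 3.2 and 3.3, this is decided by comparing $\|\beta\|$ with $\lambda/\kappa$. The impossibility result applies to every selection rule, including adaptive $S_p$ with any weights, score function or penalty. The consistent criteria draw their evidence from cases that are extreme in both the predictors and the response. Weights that reject all high leverage cases discard that evidence.

The random placement of the outliers is essential. An adversary who may choose which $\eta_1n$ responses to alter can, by a maximal coupling, imitate any sufficiently close coefficient vector under any design. Our positive results therefore do not cover schemes that target the cases of highest leverage, such as the simulations of [18]. Nor do they cover cases that are false in both spaces.

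Three questions remain open. We have not treated the equality $\|\beta\|=\lambda/\kappa>0$. The signal level $r_0$ for unknown distributions is sufficient but is not claimed to be sharp. Finally, we have not studied how to minimize either criterion efficiently when $k$ is large. The contamination scheme is a two-block instance of the general framework of Alqallaf et al. [1], with replacement values allowed to depend on the clean data, and a corresponding threshold for finer partitions of the variables would also be of interest.
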